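# A Dichotomy for Memory Safety of Single-Pass Programs with MSO Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur, Murali, Krogmeier, Madhusudan and Viswanathan proved that memory safety is decidable for a class of single-pass programs whose initial heap is a forest. They suggested that data-structures of bounded tree-width might take the place of forests. We determine how far forests can be generalized, for non-recursive programs that never return to a heap node after dropping it.

Bounded tree-width is not enough. Memory safety is undecidable for read-only single-pass programs on lists in which each node also points two steps ahead, and these lists have path-width 2. We then classify all data-structures definable in monadic second-order logic (MSO), for verification against MSO preconditions on pointers and Boolean fields. The problem is decidable if and only if the data-structure has bounded tree-width and excludes large instances of three patterns, called ladders, twins and chains. Given a bound on the tree-width, this criterion is itself decidable. Doubly-linked lists, trees with parent pointers and threaded trees meet it, and trees with linked leaves do not. Where it holds, we can also decide whether a program is single-pass, and verify MSO postconditions of single-pass programs.

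## 1 Introduction

Verification of pointer programs without loop invariants is undecidable unless the programs or their inputs are restricted. Mathur et al. [1] restrict both. Their programs are *streaming-coherent*: in particular, a location may be computed again only while some variable still holds it. Their initial heaps are forests. Under these assumptions memory safety is PSPACE-complete.

Many common data-structures are not forests. The concluding section of [1] asks for a larger class. It proposes doubly-linked lists, trees with parent pointers and, in general, structures of bounded tree-width with uniform decompositions. It also asks how to verify that a program leaves a forest behind.

*This paper identifies exactly which MSO-definable data-structures can replace forests, when preconditions are written in MSO.* Streaming-coherence is defined in [1] through terms, and only for forests. We use its concrete counterpart for locations, which makes sense on every heap: a run is *single-pass* if a node that has left the program variables never enters them again.

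### 1.1 Why Bounded Tree-Width Is Not Enough

Two cursors moving independently over one list can simulate a two-counter machine [4]. The single-pass condition forbids this, because the second cursor would load nodes that the first has dropped. With sharing, however, two cursors can travel on disjoint paths that the heap ties together at many points. No node is visited twice, yet the same information is read twice. We show that this already gives undecidability at path-width 2, with no data, no updates and no precondition beyond the shape.

### 1.2 The Exact Boundary

We call the pattern just described a *ladder*. A path can also be tied to a later part of itself, forming a *hairpin*. One hairpin is harmless, since its two legs cannot be traversed at the same time. But hairpins can be combined in two harmful ways. In a *twin*, two hairpins can be traversed side by side. In a *chain*, the second leg of each hairpin can be traversed alongside the first leg of the next. Our main theorem says that, apart from unbounded tree-width, these three patterns are the only causes of undecidability.

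The boundary depends on the direction of pointers. Threaded binary trees are on the decidable side, although their undirected graphs include all the graphs of our path-width 2 counterexample.

**Technical Challenges.** The main work is to show that there is no fourth pattern. A run adds a time order to the heap, and the two together can contain large grids even though each has small tree-width. We show that, without the three patterns, the visited nodes form a spine with side trees, and the spine splits into boundedly many phases. A phase may have unboundedly many side trees, each with its own small separators. We uncross these separators and route them along the time line with bounded congestion.

The paper establishes the following.

- Memory safety of single-pass programs is undecidable on one fixed data-structure of path-width 2 (Section 3).
- With MSO preconditions on pointers and Boolean fields, it is undecidable on every data-structure with unbounded tree-width, ladders, twins or chains (Section 4).
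- On every other data-structure, single-pass runs with a fixed number of variables have bounded tree-width (Section 5).
- If such a data-structure is MSO-definable, the single-pass property is decidable, as are memory safety and MSO postconditions of single-pass programs. Given a tree-width bound, the classification is effective (Section 6).

## 2 Preliminaries

### 2.1 Heaps and Data-Structures

Fix a finite set of pointer fields, and let $\Delta\ge2$ bound its size. A *shape* consists of a finite set of nodes, a root node and, for each field, a map from nodes to nodes or nil. Several entry pointers are modelled by a root whose fields point to them. A *heap* is a shape whose nodes also have finitely many Boolean fields, called *tags*. A *data-structure* is a class of shapes.

The *graph* $G$ of a shape is the undirected simple graph on its nodes in which two nodes are adjacent if one points to the other. The value nil is not a vertex. The tree-width of a shape is that of its graph. For a graph $H$ we write $\omega(H)=\mathrm{tw}(H)+1$.

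MSO formulas speak of the root, fields and tags. A set of pointers can be coded by one set of nodes per field, so formulas can also quantify over sets of edges of $G$. A data-structure is *MSO-definable* if it is the class of shapes satisfying an MSO sentence.

### 2.2 Programs and Runs

A program is a finite, possibly nondeterministic flowchart over location variables. Its instructions are:

- assignments `x := y` and `x := nil`, loads `x := y.p`, and stores `y.p := x`;
- assignments of truth values to tags of the node held by a variable;
- `alloc(x)` and `free(x)`;
- assumptions that test a tag of the node held by a variable, or compare a variable with another variable or with nil.

This is the location fragment of the language of [1], with Boolean fields added. Section 6.2 restores uninterpreted data.

Initially one variable holds the root, the others hold nil, and every node is allocated. Allocation creates a new node with nil pointers and false tags. A *violation* is an attempt to dereference or free nil or a freed node.

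A *run* is a finite sequence of steps from the initial configuration in which all assumptions hold and no violation occurs. A program is *memory safe* on a heap if no run can be followed by a violation. We write `fail` for `x := nil; x := x.p`.

The *window* $W_t$ of a run is the set of nodes held by variables after $t$ steps.

**Definition 1 (Single-Pass).** A run is *single-pass* if, for every node $v$, the times $t$ with $v\in W_t$ form an interval.

**Definition 2 (The Problem $\mathrm{MS}(\mathcal D)$).** Let $\mathcal D$ be a data-structure. An instance consists of a program $P$ and an MSO sentence $\varphi$ over fields and tags. A heap is *admissible* if its shape is in $\mathcal D$ and it satisfies $\varphi$. It is promised that all runs of $P$ on admissible heaps are single-pass. The question is whether $P$ is memory safe on all admissible heaps.

All instances produced by our reductions keep the promise.

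### 2.3 Tools from Graph Theory and Logic

For sets of nodes $X,Y$, let $\kappa(X,Y)$ be the largest number of vertex-disjoint $X$–$Y$ paths in $G$. As usual, such a path meets $X$ only in its first vertex and $Y$ only in its last. Clearly $\kappa(X,Y\cup Y')\le\kappa(X,Y)+\kappa(X,Y')$. We use four classical results.

- **Menger.** $\kappa(X,Y)$ is the least size of a vertex set meeting all $X$–$Y$ paths.
- **Erdős–Szekeres.** A sequence of $m^2$ distinct numbers has a monotone subsequence of length $m$.
- **Courcelle, Seese [5, 6].** Given $w$ and an MSO sentence, it is decidable whether the sentence has a finite model of tree-width at most $w$.
- **Seese [6].** A class of finite graphs whose MSO theory with vertex and edge sets is decidable has bounded tree-width.

## 3 Defining Tame Data-Structures

We first give a concrete counterexample, then define the three patterns and state the dichotomy.

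### 3.1 Two Traversals That Never Collide

A *jump list* has nodes $0,\dots,m$ and root $0$. Its fields are $\mathtt{next}(i)=i+1$ and $\mathtt{jump}(i)=i+2$, with values beyond $m$ replaced by nil. The bags $\{i,i+1,i+2\}$ form a uniform path decomposition of width 2.

**Theorem 1.** *Memory safety on jump lists is undecidable for deterministic read-only programs that have four variables, use no tags, and are single-pass on every jump list.*

*Proof.* We simulate a two-counter machine started with both counters zero. Say that nodes $2j$ and $2j+1$ have *position* $j$. The variable $x$ holds even nodes, and $y,z_1,z_2$ hold odd nodes. Counter values $(c_1,c_2)$ are represented by having, for some $j$,

$$y\text{ at }j,\qquad z_1\text{ at }j+c_1,\qquad z_2\text{ and }x\text{ at }j+c_1+c_2 .$$

With $x$ at the root, `y := x.next; z1 := y; z2 := y` establishes $(0,0)$.

To simulate a step, the program tests $y=z_1$ and $z_1=z_2$, which are the two zero tests. It determines the next state and the changes $d_1,d_2\in\{-1,0,1\}$, where $d_i=-1$ only if $c_i>0$. It then executes the following for $i=1$ and for $i=2$.

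```
if d_i = -1 then y := y.jump
if d_i = +1 then x := x.jump
while y ≠ z_i do { y := y.jump; x := x.jump }
z_i := x.next
```

Stage $i$ advances $y$ by $c_i$ positions and $x$ by $c_i+d_i$ positions. Hence the new counter values are represented, with $j+c_1+c_2$ in place of $j$.

The program stops normally whenever a load returns nil, and executes `fail` if the machine halts. So it is unsafe on some jump list if and only if the machine halts.

It remains to check the single-pass condition. Even nodes are held only by $x$, which moves forward. The variable $y$ also moves forward and never passes $z_1$ or $z_2$. Each $z_i$ is overwritten only when it equals $y$, and receives a node that is not behind $y$. Thus an odd node leaves the window only when $y$ moves off it, and all odd nodes loaded afterwards lie further on. ∎

### 3.2 Ladders, Twins and Chains

A *traversal tree* of a shape is a tree $T$ on some of its nodes, rooted at the root, in which every parent points to each of its children. A node has at most $\Delta$ children. We write $T_v$ for the set consisting of $v$ and its descendants.

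A *segment* is the node set of a nonempty downward path in $T$. For segments $A,B$ we write

- $A\prec B$ if the bottom of $A$ is a proper ancestor of the top of $B$;
- $A\parallel B$ if their tops are incomparable in the ancestor order.

If $A\parallel B$, two cursors can traverse $A$ and $B$ at independent speeds. The paths counted by $\kappa(A,B)$ are undirected and may use any part of the heap.

**Definition 3 (Obstructions).** Fix a traversal tree. An *$n$-hairpin* is a pair of segments $(A,B)$, its *first* and *second leg*, with $A\prec B$ and $\kappa(A,B)\ge n$. An *$n$-obstruction* is any of the following.

1. An *$n$-ladder*: segments $A\parallel B$ with $\kappa(A,B)\ge n$.
2. An *$n$-twin*: $n$-hairpins $(A,B)$ and $(A',B')$ with $A\parallel A'$.
3. An *$n$-chain*: $n$-hairpins $(A_1,B_1),\dots,(A_n,B_n)$ with $A_i\prec A_{i+1}$ and $B_i\parallel A_{i+1}$ for all $i<n$.

The picture shows a chain. Arrows are tree edges and colons are connecting paths.

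```
root ---- A1 ---->o---- A2 ---->o---- A3 ---->o
       :   :   :  |  :   :   :  |  :   :   :  |
      <--- B1 ----+ <--- B2 ----+ <--- B3 ----+
```

An $(n+1)$-obstruction contains an $n$-obstruction of the same kind.

**Definition 4 (Tame).** A data-structure is *tame* if it has bounded tree-width and, for some $n$, no traversal tree of any of its shapes contains an $n$-obstruction.

### 3.3 The Dichotomy

**Theorem 2 (Dichotomy).** *Let $\mathcal D$ be an MSO-definable data-structure. Then $\mathrm{MS}(\mathcal D)$ is decidable if and only if $\mathcal D$ is tame.*

The two directions are Theorems 4 and 11. We first apply the criterion.

**Example 1.** Suppose the graphs of $\mathcal D$ exclude the $2\times m$ grid as a minor. They have bounded tree-width, as does every class excluding a planar minor [7]. Disjoint segments with $\kappa\ge m^2$ would give the excluded minor, by Erdős–Szekeres. So $\mathcal D$ is tame.

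This covers all structures that become forests after deleting a bounded number of nodes, since a long grid has many disjoint cycles. Among them are doubly-linked lists, cyclic lists, lists with head pointers and trees with parent pointers.

**Example 2.** In a *threaded binary tree*, a node with no left (right) child has a pointer to its in-order predecessor (successor), if there is one. These threads point to ancestors. So the only pointer entering the subtree at $v$ is the child pointer to $v$, and every traversal tree consists of child pointers.

At most three edges of $G$ leave a subtree: the edge to the parent, and the outward threads of its first and last nodes. This bounds the tree-width, and gives $\kappa(A,B)\le3$ whenever $A\prec B$ or $A\parallel B$. Threaded trees are therefore tame. Yet a threaded tree consisting of one zigzag branch has the same graph as a jump list.

**Example 3.** Binary trees whose leaves are linked from left to right have bounded tree-width [8] but are not tame. Take a right spine $s_1,\dots,s_m$ in which the left child of $s_i$ is a leaf $l_i$. Reach $l_2,\dots,l_m$ through $l_1$. Then $\{s_2,\dots,s_m\}$ and $\{l_2,\dots,l_m\}$ form an $(m-1)$-ladder.

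**Corollary 3.** *Let $\mathcal C$ be a minor-closed class of graphs. Over at least two pointer fields, let $\mathcal D$ consist of all shapes whose graph is in $\mathcal C$. Then $\mathrm{MS}(\mathcal D)$ is decidable if and only if $\mathcal C$ omits some $2\times m$ grid.*

*Proof.* A minor-closed class has finitely many minimal excluded minors [9], so $\mathcal D$ is MSO-definable. If a grid is omitted, use Example 1. Otherwise root the $2\times m$ grid at a corner. Direct both long sides away from that end, and direct the rungs away from the root's side. This shape contains an $(m-1)$-ladder. ∎

## 4 Undecidability Beyond Tame Data-Structures

The lower bound does not need definability.

**Theorem 4.** *If $\mathcal D$ is not tame, then $\mathrm{MS}(\mathcal D)$ is undecidable, even for deterministic read-only programs with two variables. If $\mathcal D$ has $n$-obstructions for all $n$, one fixed precondition suffices.*

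Suppose first that $\mathcal D$ has unbounded tree-width. The program `fail` is unsafe exactly when an admissible heap exists. A decision procedure would thus decide the MSO theory, with edge sets, of the graphs of $\mathcal D$. This contradicts Seese's theorem.

In the rest of this section $\mathcal D$ has $n$-obstructions for all $n$. One of the three kinds then occurs for all $n$.

### 4.1 Routes and Coupled Segments

A *route* is a traversal tree consisting of a *main path* from the root and *side paths* that leave it at distinct nodes. Our preconditions require the tags to describe a route, by naming at each node the fields to follow. Further tags mark the tops and bottoms of designated segments, and place letters of a fixed alphabet on some of their nodes. Let $\mathrm{word}(A)$ be the sequence of letters on $A$, read downwards.

Our programs move $x$ along the main path. Where a side path begins, they load its first node into $y$, and then move $y$ along it. Each pointer of the route is followed at most once. Each node of the route has at most one incoming route pointer, and the root has none. So all runs on admissible heaps are single-pass. The tags show where paths end, so the only possible violation is an explicit `fail`.

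Call disjoint segments $A,B$ *coupled* if there is a family of vertex-disjoint $A$–$B$ paths such that

- the ends of the paths are exactly the lettered nodes of $A\cup B$;
- both ends of each path have the same letter;
- the resulting bijection preserves or reverses the downward order.

This is expressible in MSO. Writing $\alpha^R$ for the reverse of $\alpha$, we have two facts, the second by Erdős–Szekeres.

**(C1)** If $A,B$ are coupled, then $\mathrm{word}(B)\in\{\mathrm{word}(A),\mathrm{word}(A)^R\}$.

**(C2)** If $\kappa(A,B)\ge|\alpha|^2$, then $A$ and $B$ can be lettered so that they are coupled and $\mathrm{word}(A)=\alpha$.

We cannot choose the orientation in (C2), so the reductions must work with both.

### 4.2 Ladders and Twins

Let $\Gamma$ have seven letters. Given morphisms $g,h$ on $\Gamma^*$, it is undecidable whether $g(u)=h(u)$ for some $u\in\Gamma^+$ [10].

Both preconditions describe a route with one side path. They require segments $B\parallel B'$, on the main and side path respectively, with $\mathrm{word}(B)\in\Gamma^+\#\Gamma^+$.

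- For ladders, the precondition also says that $B,B'$ are coupled.
- For twins, it designates $A\prec B$ on the main path and $A'\prec B'$ on the side path, with $A\parallel A'$. It says that $A,B$ are coupled and that $A',B'$ are coupled.

In the twin case, the program first checks that $\mathrm{word}(A)=\mathrm{word}(A')$, reading the letters in lockstep. Any failed check stops the program normally. In both cases, by (C1), the program reaches $B$ and $B'$ only if their words are equal or reverses of each other.

Write these words as $u\#v$ and $u'\#v'$. The program checks that $g(u)=h(u')$. It always advances a cursor whose image so far is shortest, so the unmatched part of the other image fits in finite control. It then checks that $v=v'$. If both checks succeed, it executes `fail`.

Suppose it does so. If the two words are equal, then $u'=u$. If they are reverses, then $v=v'=u^R$, and so $u'=v^R=u$. Either way, $g(u)=h(u)$.

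Conversely, let $u$ be a solution and put $\alpha=u\#u^R$. Take a shape with an $|\alpha|^2$-obstruction of the relevant kind, and let the route consist of the tree paths to the bottoms of its segments. Since $\alpha$ is a palindrome, (C2) lets us put $\alpha$ on all these pairwise disjoint segments. The resulting heap is admissible, and the program reaches `fail` on it.

### 4.3 Chains

Fix a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Write its configurations as words between distinct end markers $\vdash$ and $\dashv$, padded with blanks. For configurations $C,C'$ of equal length such that $C'$ follows $C$, put both $(C,C')$ and $(C^R,C'^R)$ into a relation $\mathit{Step}$. A finite automaton reading two words in lockstep recognizes $\mathit{Step}$.

The precondition describes a route with segments $A_1\prec\dots\prec A_m$ on its main path, for some $m\ge1$, and with $m-1$ side paths. The $i$th side path leaves at or below the bottom of $A_i$ and strictly above the top of $A_{i+1}$. It contains a segment $B_i$ coupled with $A_i$.

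For an input $e$ of the machine, the program checks that

1. $\mathrm{word}(A_1)$ is a padded initial configuration for $e$;
2. $(\mathrm{word}(B_i),\mathrm{word}(A_{i+1}))\in\mathit{Step}$ for each $i<m$;
3. $\mathrm{word}(A_m)$ contains the halting state.

For the second check, $y$ reads $B_i$ while $x$ reads $A_{i+1}$. If all checks succeed, the program executes `fail`.

The end markers reveal the orientation of a word. So if the checks succeed, (C1) and induction show that $\mathrm{word}(A_i)$ is the $i$th configuration on input $e$ or its reverse. Hence the machine halts.

Conversely, suppose a halting computation has $m$ configurations, padded to length $L$. Take an $n$-chain with $n\ge\max(m,L^2)$. The tree paths to the bottoms of $A_m,B_1,\dots,B_{m-1}$ form a route of the required kind, and its designated segments are pairwise disjoint.

Letter the pairs $(A_i,B_i)$ in order using (C2), starting with the initial configuration. Put the next configuration on $A_{i+1}$ in the orientation that $B_i$ received. The program reaches `fail` on this admissible heap. This completes the proof of Theorem 4. ∎

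## 5 Bounding the Tree-Width of Single-Pass Runs

Fix a single-pass run with $k$ variables and times $0,\dots,\ell$. Let $G$ be the graph of its initial heap. The *run graph* extends $G$ with the newly allocated nodes, a path on the time points $0,\dots,\ell$, and an edge between $t$ and $v$ whenever $v\in W_t$.

For an initial node $v$ that enters a window, let $b(v)$ be the first time it does so. Unless $v$ is the root, it enters through a load from some node $u$. The pointer that is loaded belongs to the initial heap, because a run can store only values that it has already held. Make $u$ the parent of $v$.

This defines a traversal tree $T$, the *tree of the run*. The function $b$ increases downwards, and the single-pass condition gives:

**(W)** If $u$ is the parent of $v$, then $u\in W_t$ whenever $b(u)\le t<b(v)$.

**Theorem 5.** *Let $n\ge2$, and suppose that the tree of the run contains no $n$-obstruction. Put $c=\Delta^{\Delta^{2n}}$ and $s=(\Delta k+1)c$. Then the run graph has tree-width less than*

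$$(k+1)(9\Delta ks)^{2n}\,\omega(G).$$

We assume the hypothesis throughout this section. The function $\kappa$ always refers to $G$. All our width bounds come from the following standard observation.

**Lemma 6 (Congestion).** *Let $\mu$ assign to each vertex of a graph $H'$ a nonempty connected vertex set of a graph $H$. Suppose that the sets of adjacent vertices intersect or are joined by an edge, and that each vertex of $H$ is in at most $q$ sets. Then $H'$ has a tree decomposition with bags of size at most $q\,\omega(H)$. Moreover, for each vertex $t$ of $H$, one of its bags contains $\{v:t\in\mu(v)\}$.*

*Proof.* In an optimal decomposition of $H$, replace each bag $B$ by $\{v:\mu(v)\cap B\ne\varnothing\}$. ∎

### 5.1 The Spine and Its Phases

**Lemma 7.** *Let $X,Y$ be disjoint connected subsets of $T$ with $\kappa(X,Y)\ge c$. Then some $n$-hairpin has one leg in $X$ and the other in $Y$.*

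*Proof.* We first show that $\kappa(X,Y)\ge\Delta^m$ gives a segment $A\subseteq X$ with $\kappa(A,Y)\ge m$.

Take $\Delta^m$ disjoint $X$–$Y$ paths, and call their first vertices terminals. Walk from the top of $X$ to a leaf of $X$, always choosing a child in $X$ whose subtree has the most terminals. Let $A$ be the segment traversed.

Track the number of terminals in the current subtree, setting it to zero after the last node. Whenever it drops from $N$ to $N'$, we have $N\le1+\Delta N'$. If it drops $r$ times, then $\Delta^m\le1+\Delta+\dots+\Delta^{r-1}$, so $r\ge m$. At each drop, follow the tree from the current node to a terminal that is left behind, and continue along that terminal's path. The resulting $A$–$Y$ paths are disjoint.

Applying this first to $X$ and then to $Y$ gives segments $A\subseteq X$ and $B\subseteq Y$ with $\kappa(A,B)\ge2n$. There is no $n$-ladder, so by symmetry we may assume that the top of $A$ is an ancestor of the top of $B$.

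Let $A'$ be the set of ancestors of the top of $B$ that lie in $A$, and let $A''=A\setminus A'$. Either $A''$ is empty or $A''\parallel B$, so $\kappa(A'',B)<n$. Thus $(A',B)$ is an $n$-hairpin. ∎

Given a downward path $\Pi$ from the root, call the components of $T-\Pi$ *side trees*. The *anchor* $a(Q)\in\Pi$ of a side tree $Q$ is the parent of its top.

**Lemma 8 (Spine).** *There are a downward path $\Pi$ from the root and fewer than $2n$ marked nodes on $\Pi$, including the root, such that every side tree $Q$ satisfies the following.*

*(a) $Q$ contains no $n$-hairpin.*

*(b) $\kappa(Q,T_\sigma\setminus Q)<c$, where $\sigma$ is the lowest marked node at or above $a(Q)$.*

*Proof.* There is no $n$-twin, so the tops of the first legs of all $n$-hairpins are pairwise comparable. Let $\Pi$ be a downward path from the root containing them all. This gives (a).

For $\pi\in\Pi$ at or above $a(Q)$, say that $Q$ is *tied to* $\pi$ if $\kappa(Q,T_\pi\setminus Q)\ge c$. In that case Lemma 7 gives an $n$-hairpin $(A,B)$ with one leg in each of these two sets. As $Q$ is closed under descendants, $B\subseteq Q$, and $A$ lies on $\Pi$ between $\pi$ and $a(Q)$. Since $|A|\ge n\ge2$, no side tree is tied to its own anchor.

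Let $\pi_1$ be the root. Given $\pi_i$, choose a side tree tied to $\pi_i$ whose anchor $a_i$ is as high as possible. Let $\pi_{i+1}$ be the node of $\Pi$ following $a_i$. Stop when the required side tree or node does not exist.

Each choice gives a hairpin $(A_i,B_i)$, with $A_i$ between $\pi_i$ and $a_i$, and with $B_i$ in a side tree anchored at $a_i$. Hence $A_i\prec A_{i+1}$ and $B_i\parallel A_{i+1}$. There is no $n$-chain, so at most $n-1$ choices are made. Mark all the $\pi_i$ and $a_i$.

Now take $Q$ and $\sigma$ as in (b). If $\sigma=a_i$, then $a(Q)=\sigma$, because the next node of $\Pi$, if any, is also marked. If $\sigma=\pi_i$, then either no side tree is tied to $\pi_i$, or $a(Q)$ is strictly above $a_i$. In each case $Q$ is not tied to $\sigma$. ∎

### 5.2 Uncrossing Separators

Fix a set $U$ of vertices of $G$. An *item* is an edge of $G$ or a singleton $\{v\}$ with $v\in U$. For a set $F$ of items, its *boundary* $\partial F$ consists of the vertices lying both in an item of $F$ and in an item outside $F$. A vertex is *inner to* $F$ if it lies in an item of $F$ but not in $\partial F$.

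The function $|\partial F|$ is invariant under complementation. It is also submodular, since the contribution of each vertex is. For $X\subseteq U$, an *$X$-cut* is a set of items whose singletons are exactly those of $X$.

**Lemma 9.** *There are $X$-cuts $F(X)$, one for each $X\subseteq U$, with the following properties.*

*(a) $|\partial F(X)|=\kappa(X,U\setminus X)$.*

*(b) If $X\subseteq Y$, then $F(X)\subseteq F(Y)$. If $X\cap Y=\varnothing$, then $F(X)\cap F(Y)=\varnothing$.*

*(c) Each $v\in\partial F(X)$ is the end of a path from $X$ whose other vertices are inner to $F(X)$.*

*Proof.* Choose $F(X)$ with smallest boundary and, subject to that, with fewest items.

Let $F$ be any $X$-cut. A path starting in $X$ has only inner vertices until it meets $\partial F$, and no vertex of $U\setminus X$ is inner. So $\partial F$ separates $X$ from $U\setminus X$. Conversely, let $S$ separate these sets. Take the singletons of $X$, together with all edges having an end in a component of $G-S$ that meets $X$. This is an $X$-cut whose boundary lies in $S$. Menger's theorem now gives (a).

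Take $|\partial F(X)|$ disjoint paths from $X$ to $U\setminus X$. Each meets $\partial F(X)$, so each meets it exactly once, and together they cover it. Their initial parts give (c).

Finally, let $X\subseteq Y$, and let $F'$ be any $Y$-cut with smallest boundary. Then $F(X)\cap F'$ is an $X$-cut and $F(X)\cup F'$ is a $Y$-cut. Submodularity gives $|\partial(F(X)\cap F')|\le|\partial F(X)|$, so $F(X)\subseteq F'$ by the choice of $F(X)$. This proves the first half of (b). For the second half, apply it to the complement of $F(Y)$, which is a $(U\setminus Y)$-cut with smallest boundary. ∎

### 5.3 Adding the Time Line

Fix the spine and marks of Lemma 8. For a marked node $\sigma$, let $G_\sigma$ consist of $G$, the path on the time points $b(\sigma),\dots,\ell$, and an edge from $v$ to $b(v)$ for each $v\in T_\sigma$. We bound the width of these graphs from the last mark to the first. In this order, the edges already added never enter the side trees currently being treated.

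**Lemma 10.** *Let $\sigma$ be marked. Put $G'=G_{\sigma'}$ if $\sigma'$ is the next marked node, and $G'=G$ if there is none. Then $\omega(G_\sigma)\le9\Delta ks\cdot\omega(G')$.*

*Proof.* Let $\Pi'$ be the part of $\Pi$ from $\sigma$ up to but excluding $\sigma'$, or to the end of $\Pi$ if $\sigma$ is last. Let $\mathcal Q$ be the set of side trees anchored in $\Pi'$, and put $U=T_\sigma$. Obtain $H$ from $G_\sigma$ by deleting the edges from $v$ to $b(v)$ for $v\in\bigcup\mathcal Q$.

**Step 1: the spine.** We claim that $\omega(H)\le2\omega(G')$. Add to $G'$ the time points $b(v)$ for $v\in\Pi'$. Join each to its node $v$, and join them in order, continuing to $b(\sigma')$ if $\sigma'$ exists.

Apply Lemma 6 with $\mu(b(v))=\{v\}$ for $v\in\Pi'$, with $\mu(b(\sigma'))=\{\sigma',b(\sigma')\}$, and with $\mu(u)=\{u\}$ for every other vertex. The congestion is 2. The graph $H$ arises from this graph by subdividing edges and possibly attaching a pendant path, which preserves the bound.

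**Step 2: side trees have small cuts at all times.** For $Q\in\mathcal Q$, let $I_Q$ be the interval of time points from $b(a(Q))$ to $\max_{v\in Q}b(v)$. Apply (W) along the path from $a(Q)$ to the last node of $Q$ to be loaded. It shows that, for each $t\in I_Q$, the window $W_t$ meets $Q\cup\{a(Q)\}$. Hence

$$\text{each time point lies in at most }\Delta k\text{ of the intervals }I_Q.\tag{1}$$

Put $Q_t=\{v\in Q:b(v)\le t\}$. If $Q_t$ is nonempty, it is connected. By (W), the top of each component of $Q\setminus Q_t$ then has its parent in $W_t$, so there are at most $\Delta k$ components. Each component $Y$ has $\kappa(Q_t,Y)<c$, by Lemmas 7 and 8(a). Together with Lemma 8(b), this gives $\kappa(Q_t,U\setminus Q_t)\le s$. So the cuts of Lemma 9 satisfy

$$|\partial F(Q_t)|\le s\text{ for all }t,\quad\text{and in particular}\quad|\partial F(Q)|\le s.\tag{2}$$

**Step 3: routing the cuts along the time line.** By Lemma 9(b), the sets $F(Q)$ for $Q\in\mathcal Q$ are pairwise disjoint, and $F(Q_t)$ grows with $t$. For an item $e\in F(Q)$, let $\tau(e)$ be the least $t\in I_Q$ with $e\in F(Q_t)$. For $v\in Q$ we have $\tau(\{v\})=b(v)$.

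Call a vertex of $G$ *inner* if it is inner to some $F(Q)$. Such a $Q$ is unique. For $v\in\partial F(Q)$, let $R_{Q,v}$ be the vertex set of the path from Lemma 9(c). Map the vertices of $G_\sigma$ to subsets of $H$ as follows.

- For a time point $t$, put $\mu(t)=\{t\}$.
- For an inner vertex $v$, let $\mu(v)$ be the smallest interval of time points containing $\tau(e)$ for all items $e\ni v$.
- For any other vertex $v$ of $G$, put

$$\mu(v)=\{v\}\cup\bigcup_{Q:\ v\in\partial F(Q)}\big(R_{Q,v}\cup Q\cup\{a(Q)\}\cup I_Q\big).$$

These sets are connected in $H$, because $a(Q)$ is adjacent to the top of $Q$ and to the first point of $I_Q$. By construction,

$$v\in e\in F(Q)\quad\text{implies}\quad\tau(e)\in\mu(v).\tag{3}$$

We check the condition of Lemma 6 on edges of $G_\sigma$. For an edge $e\in F(Q)$, the sets of both ends contain $\tau(e)$. For an edge from $v\in Q$ to $b(v)$, both contain $b(v)$. Every other edge belongs to $H$. Each of its ends is a time point or lies in an item outside all the $F(Q)$. So neither end is inner, and each belongs to its own set.

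**Step 4: congestion.** Let $Z$ be the set of inner vertices $v$ for which $\mu(v)$ is a single time point. We count the sets $\mu(v)$ with $v\notin Z$ that contain a given vertex of $H$.

A vertex $u$ of $G$ lies in $\mu(v)$ for $v\ne u$ only if $v\in\partial F(Q)$, where $u$ is inner to $F(Q)$, belongs to $Q$, or equals $a(Q)$. There are at most $\Delta+2$ such $Q$. By (2), $u$ lies in at most $1+(\Delta+2)s$ sets.

A time point $t$ lies in $\mu(v)$ for $v\ne t$ only if, for some $Q$ with $t\in I_Q$,

$$v\in\partial F(Q)\cup\partial F(Q_t)\cup\partial F(Q_{t-1}).$$

Indeed, if $v$ is inner to $F(Q)$ and $\mu(v)=[t_1,t_2]$ with $t_1<t_2$, then $v\in\partial F(Q_{t'})$ whenever $t_1\le t'<t_2$. By (1) and (2), $t$ lies in at most $1+3\Delta ks$ sets.

Lemma 6 thus gives a decomposition of $G_\sigma-Z$ with bags of size at most $(1+3\Delta ks)\,\omega(H)$.

**Step 5: the remaining vertices.** Let $K$ be a component of $G_\sigma[Z]$. By (3), all its vertices are mapped to the same $\{t\}$, and every neighbour $v$ of $K$ has $t\in\mu(v)$. By the last clause of Lemma 6, these neighbours lie in one bag $B$.

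Since $K$ is a subgraph of $G$, it has a decomposition with bags of size at most $\omega(G)$. Add $B$ to all those bags, and attach the result at $B$. Doing this for every $K$ gives

$$\omega(G_\sigma)\le2(1+3\Delta ks)\,\omega(G')+\omega(G)\le9\Delta ks\cdot\omega(G'),$$

where the last step uses $G\subseteq G'$. ∎

*Proof of Theorem 5.* There are fewer than $2n$ marks, so Lemma 10 gives $\omega(G_{\mathrm{root}})\le(9\Delta ks)^{2n}\omega(G)$.

Map the run graph into $G_{\mathrm{root}}$ as follows. A time point is mapped to itself. A newly allocated node $v$ is mapped to the interval $\{t:v\in W_t\}$. An initial node $v$ is mapped to that interval together with $v$. Lemma 6 applies with congestion $k+1$. ∎

## 6 Decision Procedures

### 6.1 Memory Safety, Postconditions and the Single-Pass Property

**Theorem 11.** *Let $\mathcal D$ be tame and MSO-definable. Given a program $P$ and an MSO precondition $\varphi$, it is decidable whether all runs of $P$ on admissible heaps are single-pass. If they are, it is decidable whether $P$ is memory safe on those heaps, and whether all its terminating runs establish a given MSO postcondition.*

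*Proof.* Represent a run by a relational structure on its nodes and time points. The structure records the initial heap, the successor relation on times, and the flowchart edge taken at each step. For each variable $x$, it has the relation "$x$ holds $v$ at time $t$". Its Gaifman graph is the run graph. For single-pass runs on admissible heaps, Theorem 5 bounds its tree-width by a number computable from $P$ and the constants of $\mathcal D$.

The order on times is MSO-definable, and therefore so is the heap at time $t$. A field or tag has the value of the last earlier write to it, or its initial value if there is none. A node is freed if an earlier step freed it. Hence an MSO sentence says that a structure represents a single-pass run of $P$ on an admissible heap.

To this sentence we conjoin one of three MSO conditions:

1. the run can continue with a load of a node that is in an earlier window but not in the last;
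2. the run can continue with a violation;
3. the run has terminated and its final state falsifies the postcondition.

A shortest run that is not single-pass is a single-pass run followed by a load as in the first condition. Thus each of the three questions reduces to MSO satisfiability on structures of known bounded tree-width. ∎

This completes the proof of Theorem 2. Since being a forest is an MSO property, Theorem 11 also decides whether a single-pass program turns forests into forests.

The two variables in Theorem 4 are necessary at bounded tree-width. With one variable, (W) forces the tree of a single-pass run to be a path, which contains no 2-obstruction. The proof above then works for every MSO-definable data-structure of bounded tree-width.

### 6.2 Uninterpreted Data

Now allow the data variables, data fields and uninterpreted functions of [1]. Fields of initial and newly allocated nodes hold arbitrary data. Preconditions and postconditions do not mention data.

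We translate a single-pass run into a heap-free *data trace*. Introduce a variable $x_d$ for each location variable $x$ and data field $d$. Also introduce a variable $\gamma$ and new unary symbols $f$ and $f_d$.

- When $x$ receives a node never held before, including the root at time zero, emit $\gamma:=f(\gamma)$ and then $x_d:=f_d(\gamma)$ for each $d$.
- When $x$ receives a node currently held by $z$, emit $x_d:=z_d$ for each $d$.
- Replace a read `a := x.d` by $a:=x_d$.
- Replace a write `x.d := a` by $z_d:=a$ for every $z$ holding the same node as $x$.
- Copy all other data instructions, and emit nothing else.

**Corollary 12.** *On a tame MSO-definable data-structure, memory safety and MSO postconditions are decidable for programs with uninterpreted data, provided that every run on an admissible heap is single-pass and has a data trace that is coherent in the sense of [2].*

*Proof.* No node re-enters the window, so the variables $x_d$ track all data fields that can still be accessed. The terms $f_d(f^i(\gamma))$ can take arbitrary independent values. Hence the data assumptions of a candidate run are satisfiable exactly when its trace is feasible.

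By [2], for fixed variables and symbols one can construct a finite automaton accepting the executions that are coherent and feasible. The trace is obtained step by step from the instructions and from MSO-definable aliasing information. So its acceptance is an MSO property of the run structure, which we add to the sentence in Theorem 11. ∎

### 6.3 Deciding Tameness

**Theorem 13.** *Given an MSO sentence defining $\mathcal D$ and a bound $w$ on the tree-width of its shapes, it is decidable whether $\mathcal D$ is tame.*

*Proof.* Cost MSO extends MSO with atoms $|X|\le N$, which must occur positively and share one numerical parameter $N$. Colcombet and Löding [11] showed that it is decidable whether a single value of $N$ makes a given cost MSO sentence true on all finite labelled trees.

The statement $\kappa(A,B)\le N$ is a cost MSO formula, since by Menger's theorem it asserts that a separator $S$ with $|S|\le N$ exists. The absence of $(N+1)$-obstructions says that every traversal tree satisfies the following.

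- If $A\parallel B$, then $\kappa(A,B)\le N$.
- If $A\prec B$, $A'\prec B'$ and $A\parallel A'$, then $\kappa(A,B)\le N$ or $\kappa(A',B')\le N$.
- If $(A_1,B_1),\dots,(A_m,B_m)$ are positioned as in a chain, then $m\le N$ or some $\kappa(A_i,B_i)\le N$.

A sequence in the last clause is coded by four sets: the tops and the bottoms of the $A_i$, and those of the $B_i$. The partner of $B_i$ is the lowest $A_j$ above it, and $m$ is the size of the first set. All size bounds occur positively.

Shapes of tree-width at most $w$ are effectively MSO-interpretable in finite labelled trees, with each heap node represented by one tree node [5]. Translate "if the shape is in $\mathcal D$, it has no $(N+1)$-obstruction" through this interpretation, and apply [11]. ∎

## 7 Related Work

The closest work is [1], which builds on the theory of coherent uninterpreted programs [2]. For forests with reachability specifications it gives a PSPACE procedure and an implementation. We classify decidability and do not improve that complexity: MSO preconditions already make the problem non-elementary on lists. Mathur, Madhusudan and Viswanathan [3] study coherent programs modulo axioms, and prove undecidability for associativity and for effectively propositional axioms. Their results are organized by axiom systems and do not classify heap shapes.

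Our reductions adapt classical arguments for multi-head automata and program schemas [12, 13]. Alur and Černý [4] prove decidability for single-pass list programs with one traversing pointer, and undecidability with several. In that reduction the pointers traverse the same list. Here the cursors never return to a dropped node, and the reductions work in an arbitrary class containing the relevant pattern.

MSO specifications of data-structures go back at least to the pointer assertion logic of Møller and Schwartzbach [14], which relies on supplied loop invariants. Iosif, Rogalewicz and Šimáček [8] use bounded tree-width to decide entailments between inductive heap predicates, including trees with linked leaves. Example 3 shows that such structures can still defeat verification of single-pass loops.

Proving decidability by bounding the tree-width of runs is the method of Madhusudan and Parlato [15]. Faella and Parlato [16] encode runs on tree-shaped inputs, with boundedly many records per node, as constrained Horn clauses. Theorem 5 derives a width bound from a condition on the input alone, and Theorem 4 shows that the condition is necessary for decidability.

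Huynh, Joret, Micek, Seweryn and Wollan [17] describe the graphs that exclude a $2\times m$ grid minor, which are the classes in Corollary 3. They also use the Menger and Erdős–Szekeres argument of Example 1. Lemma 9 is standard submodular uncrossing, as used for isolating cuts [18].

## 8 Conclusions and Future Work

For single-pass programs with MSO preconditions on pointers and Boolean fields, forests can be replaced by exactly those MSO-definable data-structures that are tame. Under Definition 1, this confirms the suggestion of [1] for doubly-linked lists and trees with parent pointers, and refutes it for bounded tree-width in general.

Three questions remain open. First, Theorem 4 uses tags and a precondition that relates them, whereas Theorem 1 uses neither. We do not have a classification for the case where the shape is the only precondition. Second, it would be useful to know which tame data-structures retain the PSPACE bound of [1] for fixed specifications. Third, recursion removes the bound on the window, so recursive programs may need a different list of obstructions.
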